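# Tight Error Bounds for Spectral Pruning: Balancing the Input and Output Information Losses in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral pruning (Suzuki et al., 2020) selects the nodes of a trained network by minimizing a weighted combination of an input and an output information loss. Its error bound concerns the exact minimizer, whereas its implementation is greedy, and the true effect of the weight is unknown for both. We determine the worst-case error of both procedures for every weight and every depth. Suppose that the covariance eigenvalues decay as $j^{-\alpha}$, that $m$ nodes are kept per layer, and that the input loss has normalized weight $\theta$. The worst-case squared error at depth $L$ is then of order $m^{-\alpha}\kappa^{L-1}$. For exact minimization, $\kappa=\sqrt{1\vee\theta m}$. Thus the amplification factor in the existing bound can be reduced to its square root, and no further. The greedy algorithm has the same factor for $\theta\ge 1/m$, and $\kappa=\min\{m,1/(\theta m)\}^{\alpha-1}$ for smaller $\theta$. It therefore attains the optimal rate if and only if $\theta\asymp1/m$. With either loss alone, its worst-case error on sufficiently deep ReLU networks grows as more nodes are kept.

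## 1 Introduction

Trained neural networks are often too large for the devices on which they must run. A common remedy is to keep a few nodes in each layer and to reconstruct the others by linear regression. The nodes can be chosen to reconstruct either the layer itself or the signal that it sends to the next layer.

Spectral pruning [Suzuki et al., 2020] combines these two criteria, called the *input* and *output information losses*. Its error is bounded through the *degrees of freedom* of the covariance matrix in each layer. That analysis leaves two questions open.

First, the bound contains a product of amplification factors, one for each layer. When the input loss dominates, each factor can be as large as the degrees of freedom. It is not known whether such amplification really occurs.

Second, the bound is proved for the solution of an NP-hard problem. The greedy implementation was motivated by submodularity, but objectives of this type are not submodular in general [Das and Kempe, 2011; Altschuler et al., 2016]. The experiments favored an intermediate weight, although the output loss alone already gives the best order in the bound.

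In this paper, we answer both questions with matching upper and lower bounds. Too much weight on the input loss makes both procedures spend their budget on nodes that matter little to the output. Too little weight prevents the greedy algorithm from finding nodes that are useful only in combination. Either failure can recur in every layer, and the resulting factors multiply. Our contributions are the following:

- We reduce the amplification factor of exact spectral pruning to its square root, after a small change of the regularization. We also bound the error of the greedy algorithm. Both results hold for arbitrary spectra.
- For polynomial eigenvalue decay, we construct ReLU networks that attain these bounds for every weight and depth. Up to logarithmic factors, the lower bounds also hold for the original regularization.

## 2 Model Compression Problem and Selection Rules

Let $x_1,\dots,x_n$ be the training inputs. We write $\|u\|_n^2=\frac1n\sum_iu(x_i)^2$ and denote the associated inner product by $\langle\cdot,\cdot\rangle$. The trained network is

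$$\hat f(x)=(W^{(L)}\eta(\cdot)+b^{(L)})\circ\dots\circ(W^{(1)}x+b^{(1)}),$$

where $W^{(\ell)}\in\mathbb R^{M_{\ell+1}\times M_\ell}$ and $M_{L+1}=1$. For $2\le\ell\le L$, let $\phi^{(\ell)}$ be the vector of nodes, after activation, on which $W^{(\ell)}$ acts. Its noncentered covariance matrix $\Sigma^{(\ell)}=(\langle\phi_i^{(\ell)},\phi_j^{(\ell)}\rangle)_{i,j}$, assumed nonzero, has eigenvalues $\mu_1^{(\ell)}\ge\mu_2^{(\ell)}\ge\cdots$. The degrees of freedom are

$$\hat N_\ell(\lambda)=\sum_j\frac{\mu_j^{(\ell)}}{\mu_j^{(\ell)}+\lambda}.$$

We drop the index $\ell$ when a single layer is considered.

### 2.1 Algorithm Description

**(i) Information losses.** Fix a ridge vector $\tau\in[0,\infty)^M$. For a list $J=(j_1,\dots,j_d)$ of nodes, with repetitions allowed, define

$$\mathcal E_J(u)=\min_{\beta\in\mathbb R^d}\Big\|u-\sum_i\beta_i\phi_{j_i}\Big\|_n^2+\sum_i\tau_{j_i}\beta_i^2. \tag{1}$$

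Given a matrix $Z$ with $\|Z\|_{\mathrm F}=1$, the input loss, the output loss and their combination are

$$A(J)=\sum_{j}\mathcal E_J(\phi_j),\qquad B(J)=\sum_i\mathcal E_J(Z_{i,:}\phi),\qquad F(J)=\theta A(J)+(1-\theta)B(J),$$

where $0\le\theta\le1$. Suzuki et al. [2020] do not normalize $Z$. Their objective with weight $\theta_0$ and matrix $Z_0$ is proportional to $F$ with

$$\theta=\frac{\theta_0}{\theta_0+(1-\theta_0)\|Z_0\|_{\mathrm F}^2}. \tag{2}$$

In particular, the two conventions agree at $0$ and $1$.

**(ii) Selection rules.** *Exact selection* minimizes $F$ over lists of length $m$. *Greedy selection* starts from the empty list and, $m$ times, appends a node that decreases $F$ the most. Ties are broken arbitrarily.

**(iii) Backward procedure.** The lists $J_L,\dots,J_2$ are selected in this order. In layer $L$, the matrix $Z$ is proportional to $W^{(L)}$. In layer $\ell<L$, its rows are $\sqrt{p_j}\,W^{(\ell)}_{j,:}$ for $j\in J_{\ell+1}$, with row weights $p_j\propto1/\tau_j^{(\ell+1)}$. (If all these rows vanish, $Z$ is arbitrary.)

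The compressed network $f^\sharp$ keeps the selected nodes, their biases, the output bias and the selected rows of $W^{(1)}$. For $\ell\ge2$, each retained row $W^{(\ell)}_{j,:}$ is replaced by a minimizer $\beta$ of (1) for $u=W^{(\ell)}_{j,:}\phi^{(\ell)}$.

**(iv) Regularization.** Given $\lambda>0$, the leverage scores $\tilde\tau_j=[\Sigma(\Sigma+\lambda I)^{-1}]_{jj}/\hat N(\lambda)$ sum to one. The *original ridge* is $\tau_j=m\lambda\tilde\tau_j$, and its analysis imposes the side constraint

$$\sum_{j\in J}\tilde\tau_j^{-1}\le\tfrac53Mm. \tag{3}$$

For the upper bounds, we use the *balanced ridge*

$$\tau_j=\frac{m\lambda}{2}\Big(\tilde\tau_j+\frac1M\Big), \tag{4}$$

which has the same total $m\lambda$ and needs no side constraint. The lower bounds cover both choices.

## 3 Compression Accuracy Analysis and Lower Bound

We work in the norm-constrained model of Suzuki et al. [2020] with unit radii.

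**Assumption 1.** The activation $\eta$ is 1-Lipschitz. For all $\ell$ and $j$, both $\|W^{(\ell)}_{j,:}\|$ and $|b^{(\ell)}_j|$ are at most $M_{\ell+1}^{-1/2}$.

### 3.1 Approximation Error Analysis

**Theorem 1 (Compression error for arbitrary spectra).** *Suppose that Assumption 1 holds and that the balanced ridge is used with parameters $\lambda_\ell>0$. Let $B_\ell$ be the output loss of $J_\ell$. Then*

$$\|\hat f-f^\sharp\|_n^2\le\sum_{\ell=2}^L\lambda_\ell\prod_{\ell'=\ell}^L\frac{2B_{\ell'}}{\lambda_{\ell'}}. \tag{5}$$

*(i) For exact selection, if $m\ge32(1\vee\hat N_\ell(\lambda_\ell))$, then*

$$B_\ell\le64\lambda_\ell\sqrt{1\vee\theta\hat N_\ell(\lambda_\ell)}.$$

*(ii) For greedy selection with $\theta>0$, put $N_+(t)=\hat N_\ell(t)+m\lambda_\ell/t$. For every $u>0$,*

$$m>\int_u^\infty\Big(4N_+(t)+2\sqrt{N_+(t)/\theta}\Big)\frac{\mathrm dt}{t}\quad\Longrightarrow\quad B_\ell\le u\sqrt{\theta N_+(u)}.$$

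*For greedy selection with $\theta=0$, we have $B_\ell\le(\operatorname{Tr}\Sigma^{(\ell)}+m\lambda_\ell)/m$.*

Appendix A contains the proof. In our normalization, the factor per layer in the existing bound is of order $1+\theta\hat N_\ell(\lambda_\ell)$ in the worst case. Part (i) replaces it by its square root. To obtain explicit rates, we assume polynomial decay.

**Assumption 2.** There are $\alpha>1$ and $a_2,\dots,a_L\in(0,1]$ such that $\mu_j^{(\ell)}\le a_\ell j^{-\alpha}$ for all $j$ and $\ell$.

Define the amplification factors of the two rules by

$$\kappa_{\rm ex}=\sqrt{1\vee\theta m},\qquad
\kappa_{\rm gr}=\begin{cases}
m^{\alpha-1}&(0\le\theta\le m^{-2}),\\
(\theta m)^{1-\alpha}&(m^{-2}\le\theta\le m^{-1}),\\
(\theta m)^{1/2}&(m^{-1}\le\theta\le1).
\end{cases}$$

Below, $\kappa$ denotes the factor of the rule in use.

**Theorem 2 (Compression rate).** *Suppose that Assumptions 1 and 2 hold and that $m\ge32$. Use the balanced ridge with $\lambda_\ell=\Lambda a_\ell m^{-\alpha}$, where $\Lambda$ is at least a constant $\Lambda_0(\alpha)\ge1$. Then, for either selection rule and every $\theta\in[0,1]$,*

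$$\|\hat f-f^\sharp\|_n^2\le C\,m^{-\alpha}\kappa^{L-1},$$

*where $C$ depends only on $\alpha$, $L$ and $\Lambda$.*

### 3.2 Lower Bound Analysis

Our main result shows that Theorem 2 is tight over the whole parameter range.

**Theorem 3 (Matching lower bound).** *Let $\alpha>1$, $L\ge2$, $\Lambda\ge1$, $m\ge1$ and $\theta\in[0,1]$, and fix either selection rule. There exist training inputs, a ReLU network and constants $a_\ell$ satisfying Assumptions 1 and 2 such that*

$$\|\hat f-f^\sharp\|_n^2\ge c\,\Lambda^{-C}\,m^{-\alpha}\kappa^{L-1}.$$

*This holds simultaneously for all nonnegative ridge vectors with $\sum_j\tau_j^{(\ell)}\le\Lambda a_\ell m^{1-\alpha}$, all choices of positive row weights $p_j$, and all ways of breaking ties. The constants $c,C>0$ depend only on $\alpha$ and $L$.*

**Corollary 1 (Lower bound for the original method).** *Let $m\ge2$. Use the original ridge with the original choice*

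$$\lambda_\ell=\inf\{\lambda\ge0: m\ge5\hat N_\ell(\lambda)\log(80\hat N_\ell(\lambda))\}.$$

*Then the lower bound holds in the form $c(\log m)^{-C}m^{-\alpha}\kappa^{L-1}$. For exact selection, it holds with or without the side constraint (3).*

Both statements are proved in Appendix B. They have three consequences.

**The optimal weight.** No method that keeps $m$ nodes of the first hidden layer has a worst-case rate better than $m^{-\alpha}$ (Appendix B.1). Exact selection attains this rate if and only if $\theta=O(1/m)$. Greedy selection attains it if and only if $\theta\asymp1/m$.

In the original backward procedure, $\|Z_0\|_{\mathrm F}^2=M_\ell$ when the rows of $W^{(\ell)}$ have equal norms. By (2), a fixed $\theta_0\in(0,1)$ then gives $\theta\asymp1/m$ as long as the compression ratio $M_\ell/m$ is bounded. This is consistent with the interior optimum observed by Suzuki et al. [2020]. For stronger compression, our result calls for $\theta_0/(1-\theta_0)\asymp M_\ell/m$.

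**The input loss alone.** For $\theta=1$, the worst-case error of either rule tends to zero if and only if $L<2\alpha+1$. The discussion after Theorem 1 of Suzuki et al. [2020] states that their amplification factor is at most one at this endpoint. Corollary 1 shows that no bound of that form can hold.

**The output loss alone.** For $\theta=0$, greedy selection has rate $1/m$ with one hidden layer, however large $\alpha$ is. Its worst-case error diverges when $L>1+\alpha/(\alpha-1)$.

## 4 Relation to Existing Work

Table 1 compares our rates with the bound of Suzuki et al. [2020], which rests on the sampling theorem of Bach [2017].

| Weight | Existing bound (exact) | Tight rate (exact) | Tight rate (greedy) |
|---|---|---|---|
| $\theta=1$ | $m^{-\alpha+L-1}$ | $m^{-\alpha+(L-1)/2}$ | $m^{-\alpha+(L-1)/2}$ |
| $\theta=1/m$ | $m^{-\alpha}$ | $m^{-\alpha}$ | $m^{-\alpha}$ |
| $\theta=0$ | $m^{-\alpha}$ | $m^{-\alpha}$ | $m^{-\alpha+(\alpha-1)(L-1)}$ |

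*Table 1: Worst-case squared error. Logarithmic factors are omitted from the existing bound.*

The two endpoints have been studied for a single layer. For $\theta=1$ and zero ridge, greedy selection is nuclear-score column selection. Fornace and Lindsey [2024] bound its input loss in terms of the spectrum, and Colbrook [2026] gives small examples in which this objective lacks diminishing returns. We instead bound the output loss, which is the quantity that propagates through a network.

For $\theta=0$, greedy selection is forward regression. The guarantees of Das and Kempe [2011], Altschuler et al. [2016] and, for pruning, El Halabi et al. [2022] depend on the conditioning of subsets of nodes. Altschuler et al. also give an example in which the greedy algorithm overlooks columns that are useful only together. Our construction for $\theta=0$ and $L=2$ is a nonnegative variant of that idea. What is new here is the tight dependence on $\theta$ and the spectrum, the lower bound for exact selection, and the multiplication of the factors across layers.

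The rate $m^{-\alpha}$ for one layer can be reached by other algorithms, such as sparsification [Boutsidis et al., 2014]. Siegel and Xu [2022] prove fast rates for the orthogonal greedy algorithm, which has a different selection rule. Our proofs use two known devices. Averaging the gains over all candidate nodes comes from adaptive sampling [Deshpande et al., 2006; Chen et al., 2022]. Comparing an insertion with a deletion is standard in experimental design [Madan et al., 2019].

## 5 Conclusion

We determined the worst-case error of exact and greedy spectral pruning under polynomial eigenvalue decay, for every weight and depth. The greedy algorithm is rate optimal precisely when the input loss has weight of order $1/m$. A polynomial deviation from this weight costs a power of $m$ in every layer.

The results have some limitations. The upper bounds are proved for the balanced ridge only. The examples use unbounded inputs, as the original approximation theorem permits. Their layers also have very different scales $a_\ell$, and the ridge follows the scale of each layer, as it does in the original method. We have not determined whether the same amplification occurs when all layers have a common scale.

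# Appendix

## A Proofs of Theorems 1 and 2

### A.1 Preparation of lemmas

Fix a layer, and write $u\otimes u$ for the operator $v\mapsto\langle u,v\rangle u$. Put

$$T=\sum_j\tau_j,\qquad K=\sum_j\phi_j\otimes\phi_j,\qquad S=\theta K+(1-\theta)\sum_i(Z_{i,:}\phi)\otimes(Z_{i,:}\phi).$$

The operator $K$ has the same nonzero eigenvalues as $\Sigma$. Solving (1) gives

$$\mathcal E_J(u)=\langle u,R_Ju\rangle,\qquad R_J=\Big(I+\sum_{j\in J}\tau_j^{-1}\phi_j\otimes\phi_j\Big)^{-1},\qquad F(J)=\operatorname{Tr}[SR_J],$$

where zero ridge entries are handled by taking limits. We have $0\preceq R_J\preceq I$. Moreover, $R_J$ decreases when nodes are appended or when the ridge is reduced. Multiplying all nodes by a constant and the ridge by its square does not change the selection.

Suppose that we append nodes that form the columns of $\Psi$, with diagonal ridge matrix $D$. By the Woodbury formula, $F$ decreases by

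$$\operatorname{Tr}\big[(\Psi^*R_J\Psi+D)^{+}\,\Psi^*R_JSR_J\Psi\big]. \tag{6}$$

Let $g(J)$ be the largest decrease obtained by appending a single node.

**Lemma 1.** *For every list $J$ and every $t>0$,*

$$g(J)\,(A(J)+T)\ge\max\big\{B(J)^2,\ \theta t\,(A(J)-t\hat N(t))\big\}.$$

*Proof.* Let $\Gamma=(\langle\phi_i,R_J\phi_j\rangle)_{i,j}$, $Q=Z^\top Z$ and $P=\theta I+(1-\theta)Q$. Then $0\preceq\Gamma\preceq\Sigma$, $A=\operatorname{Tr}\Gamma$ and $B=\operatorname{Tr}[Q\Gamma]$. By (6), $(\Gamma P\Gamma)_{jj}\le g\,(\Gamma_{jj}+\tau_j)$ for every $j$. Summing over $j$ gives

$$\operatorname{Tr}[P\Gamma^2]\le g\,(A+T).$$

Since $\operatorname{Tr}Q=1$, we have $P\succeq Q$. The Cauchy–Schwarz inequality gives $\operatorname{Tr}[Q\Gamma^2]\ge B^2$, which proves the first bound.

For the second, apply $z\le tz/(z+t)+z^2/t$ to the eigenvalues of $\Gamma$. This yields $A\le t\hat N(t)+\operatorname{Tr}[\Gamma^2]/t$. Now use $P\succeq\theta I$. ∎

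**Lemma 2.** *Use the balanced ridge and let $m\ge32\hat N(\lambda)$. Every minimizer $J$ of $F$ over lists of length $m$ satisfies $g(J)\le2F(J)/m$.*

*Proof.* Append the best node to obtain a list $J'$ of length $m+1$. Put $\xi_j=\phi_j/\sqrt{\tau_j}$, $X=\sum_{j\in J'}\xi_j\otimes\xi_j$ and $R=(I+X)^{-1}$. Deleting the entry $j$ from $J'$ increases $F$ by $v_j/(1-l_j)$, where

$$v_j=\langle\xi_j,RSR\xi_j\rangle,\qquad l_j=\langle\xi_j,R\xi_j\rangle<1.$$

Optimality of $J$ gives $g(J)(1-l_j)\le v_j$. Since $RXR\preceq R$, summing over $J'$ yields

$$g(J)\,(m+1-\operatorname{Tr}[XR])\le F(J')\le F(J).$$

It remains to bound $\operatorname{Tr}[XR]$. Write $\hat N=\hat N(\lambda)$. Let $\Pi$ be the projection onto the eigenspaces of $K$ with eigenvalues above $\lambda$. Then $\operatorname{rank}\Pi\le2\hat N$ and $I-\Pi\preceq2\lambda(K+\lambda I)^{-1}$. By (4),

$$\langle\xi_j,(K+\lambda I)^{-1}\xi_j\rangle=\hat N\tilde\tau_j/\tau_j\le2\hat N/(m\lambda).$$

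Using $XR\preceq I$ and $XR\preceq X$, we obtain

$$\operatorname{Tr}[XR]\le\operatorname{rank}\Pi+\operatorname{Tr}[(I-\Pi)X]\le2\hat N+4\hat N\frac{m+1}{m}\le10\hat N\le\frac m2.\qquad∎$$

### A.2 Proof of Theorem 1

**Overall approximation error.** Let $\phi_j^\sharp$ denote the nodes of $f^\sharp$, and set

$$D_\ell=\sum_{j\in J_\ell}\|\phi_j^{(\ell)}-\phi_j^{\sharp(\ell)}\|_n^2/\tau_j^{(\ell)}.$$

Then $D_2=0$. If $\beta$ minimizes (1) for $u$ in layer $\ell$, the triangle and Cauchy–Schwarz inequalities give

$$\|u-\beta^\top\phi_J^\sharp\|_n\le\|u-\beta^\top\phi_J\|_n+\Big(\sum_i\tau_{j_i}\beta_i^2\Big)^{1/2}D_\ell^{1/2}\le\sqrt{\mathcal E_J(u)(1+D_\ell)}.$$

Apply this to each retained row. Assumption 1 and the inequality $\tau_j^{(\ell+1)}\ge m\lambda_{\ell+1}/(2M_{\ell+1})$ yield

$$D_{\ell+1}\le(1+D_\ell)B_\ell\sum_{j\in J_{\ell+1}}\frac{\|W_{j,:}^{(\ell)}\|^2}{\tau_j^{(\ell+1)}}\le\frac{2B_\ell(1+D_\ell)}{\lambda_{\ell+1}}.$$

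In the same way, $\|\hat f-f^\sharp\|_n^2\le B_L(1+D_L)$. Unrolling the recursion proves (5).

**(i) Exact selection.** Let $N=1\vee\hat N(\lambda)$. We first consider a minimizer for the particular weight $\theta=1/N$ and put $U=\max\{A,NB\}$, so that $F\le2U/N$. If $U\ge2N\lambda$, Lemma 1 with $t=U/(2N)\ge\lambda$ and Lemma 2 give

$$\frac{U^2}{4N^2}\le g\,(A+T)\le\frac{4U}{Nm}(U+m\lambda).$$

Since $m\ge32N$, this implies $U\le32N\lambda$. The same bound is trivial if $U<2N\lambda$.

Now let $\theta$ be arbitrary. Comparison with the list just considered shows that the minimizer satisfies $F\le32\lambda(1+\theta N)$. If $\theta N\le1$, then $B\le F\le64\lambda$, because $P\succeq Q$. Otherwise $A\le F/\theta\le64N\lambda\le2m\lambda$, and Lemmas 1 and 2 give

$$B^2\le\frac{2F}{m}\cdot3m\lambda\le384\,\lambda^2\theta N.$$

**(ii) Greedy selection.** Let $J^s$ be the list after $s$ steps, and put $g_s=g(J^s)$ for $0\le s<m$. Assume first that $\theta>0$. If $g_s\le\theta t/2$, the second bound of Lemma 1 gives $A(J^s)+T\le2tN_+(t)$. The first bound then gives

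$$B(J^s)\le t\sqrt{\theta N_+(t)},\qquad F(J^s)\le\Phi(t):=2\theta tN_+(t)+t\sqrt{\theta N_+(t)}. \tag{7}$$

The total decrease of $F$ from the first such step onward is at most $\Phi(t)$. Hence, for every $t>0$,

$$\sum_{s:\,g_s\le\theta t/2}g_s\le\Phi(t).$$

If $g_s>\theta u/2$ for all $s<m$, then

$$m=\sum_{s<m}\frac{2g_s}{\theta}\int_{2g_s/\theta}^\infty\frac{\mathrm dt}{t^2}\le\frac2\theta\int_u^\infty\frac{\Phi(t)}{t^2}\,\mathrm dt,$$

which contradicts the hypothesis on $m$. Thus (7) holds with $t=u$ at some step, and $B$ does not increase afterward.

For $\theta=0$, Lemma 1 gives $B(J^{s+1})\le B(J^s)-B(J^s)^2/(\operatorname{Tr}\Sigma+T)$. As long as $B$ is positive, each step therefore increases $1/B$ by at least $1/(\operatorname{Tr}\Sigma+T)$. This proves the last claim. ∎

### A.3 Proof of Theorem 2

By (5) and $\kappa\ge1$, it suffices to prove $B_\ell\le Ca_\ell m^{-\alpha}\kappa$. After rescaling the layer, we may assume $a_\ell=1$. Put $\bar N(t)=\min\{t^{-1/\alpha},t^{-1}\}$. Assumption 2 gives $\hat N(t)\le C_\alpha\bar N(t)$. For sufficiently large $\Lambda_0$, we have $32\hat N(\lambda)\le m$, so Theorem 1(i) settles the exact case.

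For greedy selection, the case $\theta=0$ follows directly from Theorem 1(ii). Let $\theta>0$. For $t\ge m^{-\alpha}$, we have $m\lambda/t\le\Lambda\bar N(t)$, and hence $N_+(t)\le C\bar N(t)$.

Take $z=c\min\{m,\theta m^2\}$ with a constant $c\le1$, and let $u=\min\{z^{-\alpha},z^{-1}\}$. Then $\bar N(u)=z$ and $u\ge m^{-\alpha}$. Since $\bar N(t)\le z(u/t)^{1/\alpha}$ for $t\ge u$, the integral in Theorem 1(ii) is at most $C(z+\sqrt{z/\theta})$. This is less than $m$ when $c$ is small enough. Therefore

$$B\le C\min\{z^{-\alpha},z^{-1}\}\sqrt{\theta z}\le C'm^{-\alpha}\kappa_{\rm gr}.\qquad∎$$

## B Proofs of Theorem 3 and Corollary 1

A *unit indicator* is an indicator function rescaled to have $\|\cdot\|_n$-norm one. Any $M_2$ nonnegative functions on the data can serve as the first hidden layer: take $x=\sqrt{M_2}\,\phi^{(2)}$, $W^{(1)}=I/\sqrt{M_2}$ and $b^{(1)}=0$.

### B.1 A bound for every selection rule

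Take $4m$ points with unit indicators $q_s$, and let the first hidden layer consist of the nodes $(4m)^{-\alpha/2}q_s$. Give outgoing weight $(2m)^{-1/2}$ to half of these nodes and weight zero to the others. Pass the result through layers of width one, with unit weights and zero biases. Both assumptions hold with $a_\ell=1$.

Any $m$ selected nodes all vanish on at least $m$ points where $\hat f=0$, and on at least $m$ points where $\hat f=\sqrt2(4m)^{-\alpha/2}$. Every function of these nodes therefore has squared error at least $(4m)^{-\alpha}/4$.

This proves both statements for exact selection with $\theta\le1/m$. From now on, we consider greedy selection with any $\theta$, or exact selection with $\theta\ge1/m$. In both cases $\kappa=\kappa_{\rm gr}$.

### B.2 Construction of the network

**Parameters.** Put $\gamma=13^\alpha$, $\Lambda'=\gamma\Lambda$ and $\epsilon=1/(200(1+\Lambda'))$. Define

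$$k=1\vee\big\lceil\epsilon^{-2}\min\{m,\theta m^2\}\big\rceil,\qquad \sigma=k^{-\alpha},\qquad\nu=m^{-\alpha},$$

$$V=\frac{\epsilon k\sigma\sqrt{1\vee\theta m}}{m},\qquad G=\theta\nu+\frac Vm.$$

Since $k\le2\epsilon^{-2}(1\vee\min\{m,\theta m^2\})$, we have

$$2^{1-\alpha}\epsilon^{2\alpha-1}\nu\kappa\le V\le\epsilon. \tag{8}$$

We also claim that

$$\max\Big\{\theta\sigma,\ \frac{V^2}{k\sigma},\ \frac{\theta V}{k},\ \frac{\theta\nu V}{k\sigma}\Big\}\le\epsilon G. \tag{9}$$

The last two terms are bounded using $\theta/k\le\epsilon^2/m$ and $V\le\epsilon k\sigma$. If $\theta\le1/m$, then $\theta\sigma\le\epsilon^2k\sigma/m^2=\epsilon V/m=V^2/(k\sigma)$. If $\theta\ge1/m$, then $k\ge m/\epsilon^2$ and $k\sigma\le m\nu$, so each of the first two terms is at most $\epsilon^2\theta\nu$. This proves (9).

Let $\delta$ be the reciprocal of a large integer. The symbols $O(\cdot)$ and $o(1)$ below refer to $\delta\to0$ with all the preceding parameters fixed. They are uniform in the ridge, the row weights and the lists.

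**Data.** For each $\ell=2,\dots,L$, take a group $X_\ell$ consisting of $2m$ *main points* and a $k\times k$ *grid* of further points. By repeating points, give each main point the empirical mass $\pi_\ell=\delta^{\ell-2}\pi_2$ and each grid point the mass $\delta\pi_\ell$. Then $\pi_2\to1/(2m)$. Let $Y_\ell$ be the union of the grid of $X_\ell$ and all later groups.

The *basic functions* of a group are the following unit indicators: $q_1,\dots,q_{2m}$ for the main points, $\rho_1,\dots,\rho_k$ for the rows of the grid, $\rho'_1,\dots,\rho'_k$ for its columns, and $\bar\rho$ for the whole grid. The *target* of the group is

$$h=\sqrt{V/(2m)}\sum_sq_s,\qquad\|h\|_n^2=V.$$

**Nodes.** Layer $\ell$ consists of the following functions, built from the group $X_\ell$ and all multiplied by $r_\ell=\delta^{\ell-2}$:

- the *decoys* $\sqrt\nu\,q_s$ for $s\le2m$;
- the *useful nodes* $\sqrt\sigma\rho_i+\sqrt{2/k}\,h$ and $\sqrt\sigma\rho_i'$ for $i\le k$;
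- the *carriers* $\delta^{1/4}\bar\rho$ and $\delta^{1/4}v$, where $v$ ranges over the basic functions of all later groups.

Every width is at most $\bar M=L(2m+2k+1)\le7L\epsilon^{-2}m$.

Let $w$ be the unit vector with entries $(2k)^{-1/2}$ on the useful nodes of the first kind, $-(2k)^{-1/2}$ on those of the second kind, and zero elsewhere. Since $\sum_i\rho_i=\sum_i\rho_i'$, we have $w^\top\phi^{(\ell)}=r_\ell h$. This function vanishes except on the main points of $X_\ell$, where it equals

$$H_\ell=r_\ell\sqrt{V/(2m\pi_\ell)}.$$

Note that $H_2\to\sqrt V$, while $H_\ell\to0$ for $\ell\ge3$.

**Weights.** Let $\ell<L$. Each node $\varphi$ of layer $\ell+1$ is a combination of the carriers of layer $\ell$ with coefficients $O(\delta^{3/4})$. The function $H_\ell\mathbf 1_{Y_\ell}$ is also such a combination. Its coefficients are $O(\delta^{1/4})$, because $Y_\ell$ has mass $O(\delta\pi_\ell)$.

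If $\varphi$ is not a decoy, we use its expansion in carriers as its preactivation. If $\varphi$ is a decoy, we use

$$\varsigma_\ell\,\omega\,\big(w^\top\phi^{(\ell)}-H_\ell\big)+\big[\varphi+\varsigma_\ell\,\omega H_\ell\mathbf 1_{Y_\ell}\big]. \tag{10}$$

Here $\omega=1/(2\sqrt{\bar M})$, $\varsigma_2=-1$, and $\varsigma_\ell=1$ for $\ell\ge3$. The square bracket is expanded in carriers, and the bias is $-\varsigma_\ell\omega H_\ell$.

The expression (10) equals $\varphi$ on $Y_\ell$ and zero on the main points of $X_\ell$. On earlier groups, which exist only for $\ell\ge3$, it is negative. Its ReLU is therefore $\varphi$. Finally, set $\hat f=w^\top\phi^{(L)}$. Assumption 1 holds for small $\delta$.

**Eigenvalues.** From now on, when studying layer $\ell$, we divide its nodes by $r_\ell$ and its ridge by $r_\ell^2$. Let $K_0$ be the part of $K$ contributed by the decoys and the useful nodes. Then

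$$\operatorname{Tr}K_0=2k\sigma+2V+2m\nu\le6,\qquad\|K_0\|_{\rm op}\le4\sigma+4V+\nu. \tag{11}$$

On $h^\perp$, the quadratic form of $K_0$ agrees with that of

$$\sigma\sum_i(\rho_i\otimes\rho_i+\rho_i'\otimes\rho_i')+\nu\sum_sq_s\otimes q_s.$$

The first sum contributes at most $2k$ nonzero eigenvalues, each at most $2\sigma$. The second contributes $2m$ eigenvalues equal to $\nu$. Hence at most $6z^{-1/\alpha}$ eigenvalues of this operator exceed any given $z>0$.

By interlacing and the trace bound in (11), at most $12z^{-1/\alpha}$ eigenvalues of $K_0$ exceed $z$. Its $j$-th eigenvalue is thus at most $(12/j)^\alpha$. The carriers contribute $o(1)$, and the widths do not depend on $\delta$. For small $\delta$, the decay condition therefore holds with $a_\ell=\gamma r_\ell^2$.

Multiplying all inputs and biases by $\gamma^{-1/2}$ makes $a_\ell\le1$ and divides the squared error by $\gamma$. We omit this last rescaling from the notation. The hypothesis on the normalized ridge then reads $T\le\Lambda'm\nu$.

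### B.3 The selected nodes

Put $S_0=\theta K_0+(1-\theta)h\otimes h$ and $F_0(J)=\operatorname{Tr}[S_0R_J]$. If $J$ consists of decoys and contains $n_s$ copies of decoy $s$, then

$$R_J=I-\sum_sy_s\,q_s\otimes q_s,\qquad y_s=\frac{n_s\nu}{n_s\nu+\tau_s},$$

with $y_s=0$ when $n_s=0$. Consequently,

$$F_0(J)=\operatorname{Tr}S_0-G'\sum_sy_s,\qquad G'=\theta\Big(\nu+\frac Vm\Big)+(1-\theta)\frac{V}{2m}\ge\frac G2. \tag{12}$$

**Lemma 3.** *Let $J$ be a list of fewer than $m$ decoys.*

*(a) Appending a suitable decoy increases $\sum_sy_s$ by at least $1/(1+\Lambda')$, and hence decreases $F_0$ by at least $100\epsilon G$.*

*(b) Appending one node that is not a decoy decreases $F_0$ by at most $44\epsilon G$.*

*(c) If $\theta\ge1/m$, appending $d\le m$ nodes that are not decoys decreases $F_0$ by at most $88d\epsilon G$.*

*Proof.* More than $m$ decoys are unused, so one of them has $\tau_s\le\Lambda'\nu$. Together with (12), this proves (a).

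For (b) and (c), the carriers of later groups can be ignored. They vanish on $X_\ell$, whereas $S_0$ and all other nodes are supported there. We may also set the ridge of the appended nodes to zero, since this only enlarges the decrease. After that, we may discard duplicates and rescale the remaining carrier. Each appended node now has the form

$$\psi=\sqrt\sigma\,v+\zeta h,\qquad v\in\{\rho_i,\rho'_i,\bar\rho\},\qquad\zeta^2\le2/k.$$

We have $R_J\psi=\sqrt\sigma v+\zeta R_Jh$ and $\langle v,S_0v\rangle\le2\theta\sigma$. By (11), $\|S_0\|_{\rm op}\le4\theta\sigma+\theta\nu+5V$. Hence (9) gives

$$\frac{\langle R_J\psi,S_0R_J\psi\rangle}{\sigma}\le4\theta\sigma+\frac{4V}{k\sigma}(4\theta\sigma+\theta\nu+5V)\le44\epsilon G. \tag{13}$$

Let $\Omega$ be the Gram matrix of the functions $v$ that occur. Since $R_J$ is positive semidefinite and acts as the identity on functions supported on the grid, we have $\Psi^*R_J\Psi\succeq\sigma\Omega$. For a single node, $\Omega=1$, so (6) and (13) prove (b).

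For (c), the only nonzero inner products between distinct functions $v$ are

$$\langle\rho_i,\rho_j'\rangle=1/k,\qquad\langle\rho_i,\bar\rho\rangle=\langle\rho_i',\bar\rho\rangle=k^{-1/2}.$$

Since $k\ge m/\epsilon^2$, it follows that $\|\Omega-I\|_{\rm op}\le m/k+\sqrt{m/k}\le1/2$. Now (6) and (13) prove (c). ∎

**Lemma 4.** *For sufficiently small $\delta$, every selected list $J_\ell$ consists of decoys and satisfies*

$$\sum_sy_s\ge\frac{m}{1+\Lambda'}-o(1).$$

*Proof.* We use backward induction on $\ell$. In layer $L$, we have $Z=w^\top$. If $J_{\ell+1}$ consists of decoys, each corresponding row of $W^{(\ell)}$ equals $\pm\omega w^\top+o(1)$ by (10). Thus $Z^\top Z=ww^\top+o(1)$ for any row weights. In both cases, $S-S_0\to0$ in trace norm. Since $0\preceq R_J\preceq I$, we obtain $F=F_0+o(1)$ uniformly over lists and ridges.

For greedy selection, Lemma 3(a) and (b) show that each step appends a decoy. By (12), each step increases $\sum_sy_s$ by at least $1/(1+\Lambda')-o(1)$.

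For exact selection, suppose that the minimizer has $d\ge1$ entries that are not decoys. Remove them and apply Lemma 3(a) $d$ times. By Lemma 3(c), the new list has an objective smaller by at least $12d\epsilon G-o(1)$, a contradiction. Finally, compare the minimizer with the list obtained from the empty list by applying Lemma 3(a) $m$ times. By (12), this gives the bound on $\sum_sy_s$. ∎

### B.4 Proof of Theorem 3

In the regression (1) of $h$ on the selected decoys, the copies of decoy $s$ receive the total coefficient $y_s\sqrt{V/(2m\nu)}$. The carriers are orthogonal to all decoys, so they contribute nothing to any regression coefficient. By Lemma 4, the sum $\Xi_\ell$ of the coefficients of $h$ in layer $\ell$ satisfies

$$\Xi_\ell\ge\Xi-o(1),\qquad\Xi:=\frac{1}{1+\Lambda'}\sqrt{\frac{mV}{2\nu}}.$$

Consider the main points of $X_2$ whose decoy is not in $J_2$. There are at least $m$ of them, so their total mass is at least $1/2-o(1)$. At such a point, every selected node of layer 2 vanishes.

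If $L=2$, then $f^\sharp=0$ and $\hat f=H_2$ at this point.

If $L\ge3$, then $\hat f=0$ at this point. By (10), all selected nodes in layer $\ell\ge3$ of the compressed network take a common value $z_\ell$, where

$$z_3=\omega H_2,\qquad z_{\ell+1}=\omega\max\{\Xi_\ell z_\ell-H_\ell,0\},\qquad f^\sharp=\Xi_Lz_L.$$

Since $H_\ell\to0$ for $\ell\ge3$, both cases give $|\hat f-f^\sharp|\ge(\omega\Xi)^{L-2}\sqrt V-o(1)$ at these points. For sufficiently small $\delta$, we conclude that

$$\|\hat f-f^\sharp\|_n^2\ge\frac V4\left(\frac{m}{8\bar M(1+\Lambda')^2}\cdot\frac V\nu\right)^{L-2}.$$

By (8) and $\bar M\le7L\epsilon^{-2}m$, the right-hand side is at least $c\Lambda^{-C}m^{-\alpha}\kappa^{L-1}$. ∎

### B.5 Proof of Corollary 1

Assumption 2 gives $\hat N_\ell(\lambda)\le C_\alpha(a_\ell/\lambda)^{1/\alpha}$. The original choice of $\lambda_\ell$ is therefore at most $\Lambda a_\ell m^{-\alpha}$ with $\Lambda=C'_\alpha(\log m)^\alpha$. The original ridge has total $m\lambda_\ell$, so Theorem 3 applies with this $\Lambda$.

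It remains to treat exact selection under (3) when $\theta\ge1/m$. The proof of Lemma 4 compares the minimizer only with lists of decoys, so it suffices to show that all such lists are feasible.

In the normalized layer, $\lambda\le\Lambda'\nu$ and $\langle q_s,Kq_s\rangle=\nu+V/m\le2\nu$. Jensen's inequality gives

$$\hat N(\lambda)\,\tilde\tau_s=\nu\,\langle q_s,(K+\lambda I)^{-1}q_s\rangle\ge\frac1{2+\Lambda'}.$$

The choice of $\lambda$ ensures $\hat N(\lambda)\le m$. Hence $\tilde\tau_s^{-1}\le(2+\Lambda')m\le k\le M_\ell$ for every decoy, and every list of $m$ decoys satisfies (3). ∎
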